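# The Price of Long-Term Memory: Sharp Length Independent PAC-Bayes Complexity of Wide Simple RNNs under Subcritical Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A length independent PAC-Bayes bound is only as good as its Kullback-Leibler term. We determine how small this term can be for a recurrent network that has to remember. We consider tanh Simple Recurrent Networks of width $d\to\infty$, with all parameters drawn from $\mathcal N(0,g^2/d)$ and gain $0<g<1$. The answer is governed by

$$I(g)=\frac12\Big(\frac1{g^2}-1\Big)+\ln g .$$

For one-hot inputs of fixed norm, a language determined by a bounded suffix costs $o(d)$ nats. Every other language costs at least $(I(g)-o(1))d$, and the one-bit latch attains this value. Every regular language costs at most $(4I(g)+\varepsilon)d$ once the input norm exceeds a language-dependent constant. The same quantity gives an exact sample complexity. On a latch task with $d^3$ distractor letters and words much longer than $\ln d$, posterior sampling stays at chance below $I(g)d/\ln 2$ examples and has vanishing error above. The lower bounds follow from a proof that a random network, started at the zero state, forgets its past uniformly over all words on a fixed alphabet, for every $g<1$.

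## 1 INTRODUCTION

Recurrent Neural Networks (RNNs) apply the same parameters at every step, so a small change of these parameters can be amplified along a sequence. Generalization bounds for RNNs therefore tend to grow with the length of the data (Chen et al., 2020). For unrestricted networks, some growth is unavoidable (Fathollah Pour and Ashtiani, 2023). Contractive networks escape it, but their decisions depend essentially on the last few inputs (Hammer and Tiňo, 2003).

Mitarchuk et al. (2024) set out to obtain length independent guarantees for networks that do have long-term memory. They place an isotropic Gaussian prior, interpreted as the initialization, on Simple Recurrent Networks (SRNs), and derive PAC-Bayes bounds from stability or saturation assumptions. They leave open how far such bounds can be tightened, and they suggest an extension to finite automata.

Behind both questions lies one quantity: the smallest divergence from the prior of a posterior that solves a task at every length. It does not depend on a proof technique or on a mechanism such as saturation. We call it the *price* of the task.

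In this work, we study the price of wide SRNs under the prior $\mathcal N(0,g^2/d)$ with $0<g<1$. For inputs of fixed norm, we find a gap. Short-term tasks cost $o(d)$ nats, while any long-term dependency costs at least $I(g)$ nats per neuron, and this constant is exact for the latch. When the input norm is large enough, essentially four times this amount pays for any regular language. We also show that the constant is more than a feature of the bounds. On a latch task with many distractor letters, the Bayesian learner jumps from chance to vanishing error at $I(g)d/\ln 2$ examples.

The main difficulty is the unbounded horizon. Mean-field theory describes a random network for a bounded number of steps. Contraction covers all horizons, but the recurrent matrix has norm close to $2g$, so it fails for $g>1/2$. We give an argument that covers all words and all $g<1$, with the optimal exponential rate.

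Section 2 fixes the setting and Section 3 states the results. Section 4 outlines the proofs, which are given in full in the appendices. Section 5 discusses limitations and earlier work, and Section 6 concludes.

## 2 PRELIMINARIES

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm Fro}$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest coordinate in absolute value. The alphabet $\Sigma$ is finite, and fixed unless stated otherwise. The one-hot vector of a letter $x$ is $e_x$. Languages consist of nonempty words. The gain $g\in(0,1)$ is fixed throughout, and asymptotic notation refers to $d\to\infty$.

### 2.2 Simple Recurrent Networks

Letters are encoded as $Be_x$, where $B>0$ is the input norm. A SRN with parameters $P=(U,W,V,b,c)$ starts from $h_0=0\in\mathbb R^d$ and computes

$$h_t=\tanh(Wh_{t-1}+BUe_{x_t}+b),\qquad y_t=\langle V,h_t\rangle+c .$$

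It accepts $x_1\cdots x_T$ when $y_T>0$. It *recognizes* $L$ if it accepts exactly the words of $L$.

#### 2.2.1 Short-term and long-term tasks

**Definition 2.1 (Definite language).** A language is *definite* if, for some $j$, any two words with the same last $j$ letters are both in it or both outside it.

A basic non-definite language is the *latch* $L_\#$, the set of words that contain a given letter $\#$, over an alphabet with at least two letters.

#### 2.2.2 Templates

Our upper bounds embed a system of fixed size in a wide random network.

**Definition 2.2 (Template).** A *template of rank $r$* has linear units $z_t\in\mathbb R^r$ and tanh units $s_t\in\mathbb R^n$. Both start at zero and evolve by

$$z_t=Oz_{t-1}+Xs_{t-1}+\epsilon_t,\qquad s_t=\tanh(Yz_t+Fs_{t-1}+Ge_{x_t}+\beta+\epsilon'_t).$$

Here $O$ is orthogonal and $\epsilon_t,\epsilon'_t$ are disturbances. The output is $\langle\varphi,s_t\rangle$. The *weight* of the template is

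$$\varpi=\|X\|_{\rm Fro}^2+\|Y\|_{\rm Fro}^2+\|F+YX\|_{\rm Fro}^2+\|\beta\|^2+\|\varphi\|^2 .$$

The template *robustly recognizes* $L$ if there are $\delta_0,R_0>0$ with the following property. For every word and all disturbances of norm at most $\delta_0$, we have $\|z_t\|\le R_0$, and the output is above $\delta_0$ on $L$ and below $-\delta_0$ outside $L$.

### 2.3 Supervised Classification Setting

A sample consists of $m$ independent words from an arbitrary distribution, labelled by a language $L$. We write $\mathrm{err}(P)$ for the probability that the network misclassifies a fresh word. Lengths are unrestricted.

### 2.4 PAC-Bayesian Framework

Under the prior $\pi$, all entries of $P$ are independent $\mathcal N(0,\rho^2)$ variables, with $\rho^2=g^2/d$.

**Definition 2.3 (Price).** The price of $L$ is
$$\mathcal K_d(L)=-\ln\pi\{P:\ P\text{ recognizes }L\}.$$

This is the minimum of $KL(\mathcal Q\|\pi)$ over posteriors $\mathcal Q$ supported on networks that recognize $L$. The *Gibbs learner* draws $\widehat P$ from $\pi$ conditioned on making no training error. The next lemma is a standard form of the realizable PAC-Bayes bound (McAllester, 1999).

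**Lemma 2.4.** With probability at least $1-\delta$ over the sample and the draw,
$$\mathrm{err}(\widehat P)\le\frac{\mathcal K_d(L)+\ln(1/\delta)}{m}.$$

*Proof.* The consistent networks have prior mass at least $e^{-\mathcal K_d(L)}$. Those that are consistent and have error above $\varepsilon$ have expected mass at most $e^{-\varepsilon m}$. Hence $\mathbb P[\mathrm{err}(\widehat P)>\varepsilon]\le e^{\mathcal K_d(L)-\varepsilon m}$. ∎

## 3 MAIN RESULTS

### 3.1 Random SRNs Forget

Given vectors $u_1,\dots,u_k\in\mathbb R^d$, call a sequence of drives $v_1,\dots,v_T$ *$\eta$-admissible* if each $v_t$ lies within $\eta\sqrt d$ of some $u_i$. Its run is $h_t=\tanh(Wh_{t-1}+v_t)$, with $h_0=0$.

**Theorem 3.1 (Forgetting).** For every $k\ge1$ and $\varepsilon>0$ there are $\eta,K>0$ and $\kappa<1$ such that the following holds for all large $d$. Let $u_1,\dots,u_k$ be independent of $W$. With probability at least $1-e^{-(I(g)-\varepsilon)d}$, any two $\eta$-admissible sequences, of any lengths, with the same last $j$ drives end in states $h,h'$ satisfying

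$$\|h-h'\|\le128\sqrt d\,\kappa^j .$$

If $k=1$ and $u_1=0$, then on the same event every admissible run satisfies $\|h_t\|\le K\max_i\|v_i\|$.

The vectors $u_i$ may have any size, so the theorem includes strongly nonlinear and saturated networks. It yields a lower bound that no choice of posterior can avoid.

**Corollary 3.2 (Lower bound).** Let $L$ be non-definite, and let $B>0$ depend arbitrarily on $d$. Then
$$\mathcal K_d(L)\ge(I(g)-o(1))\,d .$$
Moreover, for each $d$ there is a distribution on two words, labelled by $L$, for which every posterior $\mathcal Q$ with $\mathbb E_{\mathcal Q}\,\mathrm{err}\le\varepsilon_0<1/2$ satisfies
$$KL(\mathcal Q\|\pi)\ge(1-2\varepsilon_0)(I(g)-o(1))\,d-\ln2 .$$

With this prior, the divergence needed for a long-term task therefore cannot be bounded independently of both length and width.

### 3.2 A General Upper Bound

**Theorem 3.3 (Backbone theorem).** Fix $B>0$. If a template of rank $r$ and weight $\varpi$ robustly recognizes $L$, then

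$$\limsup_{d\to\infty}\frac{\mathcal K_d(L)}d\le r\,I(g)+\frac{\varpi+\|G\|_{\rm Fro}^2/B^2}{2g^2}.$$

The alphabet may grow polynomially with $d$, provided that the template is otherwise fixed and the nonzero columns of $G$ do not change.

Each linear unit costs $I(g)$ nats per neuron. It is realized by an eigenvalue of $W$ that leaves the disc of radius $g$ and reaches the unit circle.

### 3.3 The Price of Regular Languages

**Theorem 3.4.** Let the input norm $B$ be independent of $d$.

1. If $L$ is definite, then $\mathcal K_d(L)/d\to0$.
2. For the latch, $\mathcal K_d(L_\#)/d\to I(g)$. This also holds for alphabets of size polynomial in $d$.
3. If $L$ is regular, then $\mathcal K_d(L)=O(d)$. For every $\varepsilon>0$ there is $B_0=B_0(L,g,\varepsilon)$ such that, for $B\ge B_0$ and all large $d$,
$$\mathcal K_d(L)\le(4I(g)+\varepsilon)\,d .$$

Under the conditions of item 3, Lemma 2.4 gives, for every distribution on words,

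$$\mathrm{err}(\widehat P)\le\frac{(4I(g)+\varepsilon)\,d+\ln(1/\delta)}m .$$

The network has more than $d^2$ parameters, and nothing is assumed about its saturation. The automaton affects only how large $B$ and $d$ must be. Since $I(g)\sim(1-g)^2$ as $g\uparrow1$, the leading constant becomes small near the critical gain.

In the usual infinite-width scaling, each neuron receives an input of order one. This corresponds to $B=\sqrt d$, and the price is again linear.

**Proposition 3.5.** If $B=\sqrt d$, every non-definite regular language has $\mathcal K_d(L)=\Theta(d)$, with an upper constant that may depend on $L$.

### 3.4 An Exact Sample Complexity

Consider the alphabet $\{\#,0,1,\dots,d^3\}$ and words

$$x\,0^{T-2}\,j,$$

where $x$ is uniform on $\{\#,0\}$ and $j$ is independent and uniform on $\{1,\dots,d^3\}$. Words are labelled by $L_\#$. The first letter determines the label, and the last one is a distractor.

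**Theorem 3.6 (Threshold).** Fix $B,\alpha>0$, let $m=\lfloor\alpha d\rfloor$, and let $T/\ln d\to\infty$. On this task, in probability,

$$\mathrm{err}(\widehat P)\longrightarrow\begin{cases}1/2&\text{if }\alpha<I(g)/\ln2,\\[2pt]0&\text{if }\alpha>I(g)/\ln2.\end{cases}$$

The threshold does not depend on $T$, and doubling the width doubles the required data. At variance $1/(3d)$, for example, it is about $0.65\,d$ examples.

## 4 SKETCH OF PROOFS

### 4.1 Forgetting

A computation that multiplies boundedly many adaptively chosen vectors by $W$ sees a map of norm about $g$. It sees norm one only with probability $e^{-(I(g)+o(1))d}$. Short runs of the network are such computations, so they contract.

For long runs we need products of Jacobians to contract in *every* direction. A union bound over directions would be too expensive. Instead, we use the fact that a random unit vector has overlap $\tau$ with the worst direction with probability at least $e^{-\tau^2d}$. Testing this one vector bounds the operator norm, at the cost of a factor $1/\tau$ that a long product absorbs.

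Finally, near a short run only a small fraction of the activation slopes can change appreciably. These changes have little entropy, so contraction holds in a tube around each short run. An induction shows that no run ever leaves these tubes.

### 4.2 Backbone Theorem

We compute the probability that $W$ has an invariant subspace on which it acts like $O$. This subspace is spread over all neurons, so the activation is nearly linear on it. A bounded number of further neurons play the tanh units. The rest of the network acts as a small disturbance, uniformly in time.

### 4.3 Regular Languages

The weight of a template can be made arbitrarily small by computing slowly. The automaton state is updated once per long block of letters, while a delay line stores the letters not yet processed. A clock needs two linear units, and a pair of registers needs two more. All feedback through tanh units is weak. All other connections are acyclic, and duplicating units makes them cheap.

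### 4.4 The Threshold

Memorizing $m$ labels from the distractors has prior mass about $2^{-m}$. Implementing the latch has mass about $e^{-I(g)d}$. By Theorem 3.1, no network that beats chance is cheaper at exponential scale. The posterior concentrates on whichever explanation has more mass.

## 5 DISCUSSION AND RELATED WORKS

Our results are asymptotic in the width and require $g<1$. We do not know whether the factor 4 is optimal, whether it holds for every fixed $B$, or whether a non-regular language can have a finite price. Theorem 3.6 concerns one task with a large alphabet. The Gibbs learner is a statistical object, and we make no claim about gradient descent.

Bounding generalization through the prior mass of a solution goes back to McAllester (1999), and Valle-Pérez et al. (2019) applied the idea to neural networks. Buzaglo et al. (2024) obtain upper bounds for quantized feed-forward networks by embedding a narrow teacher in a wide student. Theorem 3.3 shares this idea, but it must hold over an unbounded horizon and it comes with a matching lower bound. Schmidhuber and Hochreiter (1996) observed that random guessing solves some long-term tasks with small RNNs, and Bengio et al. (1994) identified the latch as a basic obstacle to training. Our results show that guessing a latch takes $e^{(I(g)+o(1))d}$ trials.

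The transition at $g=1$ was predicted by mean-field theory (Sompolinsky et al., 1988). Moynot and Samuelides (2002) give a rigorous finite-horizon theory. In reservoir computing, $\|W\|<1$ guarantees forgetting (Jaeger, 2001), whereas a spectral radius below one does not for general matrices (Yildiz et al., 2012). We know of no earlier result that covers random matrices for all $g<1$, uniformly over all words. Theorem 3.1 concerns runs from the fixed initial state and does not assert the echo state property for every initial state.

Several tools are borrowed. Lemma A.1 is the Gaussian conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). Lemma B.1 uses the partial Schur decomposition of Edelman et al. (1994) and Edelman (1997), whose formulas already give $I(g)$ as the rate of a real outlying eigenvalue. Mastrogiuseppe and Ostojic (2018) study computation through such outliers, and Bauer et al. (2026) study feature learning in RNNs. Discontinuous learning curves are known for perceptrons (Györgyi, 1990), and we use the first-moment argument of Haussler et al. (1996).

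## 6 CONCLUSION

Under a subcritical isotropic Gaussian prior, long-term memory in a wide SRN costs at least $I(g)$ nats per neuron. With inputs of fixed norm, this is exactly the price of the latch. With inputs of sufficiently large norm, it is within a factor of about four of the price of every non-definite regular language. It also locates a sharp transition in the learning curve of a latch task. The critical gain $g=1$, where this linear term disappears, is the natural next case.

# APPENDICES

Appendix A proves the lower bounds and Appendix B the backbone theorem. Appendix C constructs the networks, and Appendix D proves the threshold. We abbreviate $I=I(g)$.

We use two standard facts. For each $C$ there is $K_0$ such that $\mathbb P[\|W\|>K_0]\le e^{-Cd}$, and the same holds for a vector $\mathcal N(0,\rho^2I_d)$ (Vershynin, 2018). Linear combinations of functions $\tanh(\langle w,\cdot\rangle+b)$ are dense in the continuous functions on any compact set (Cybenko, 1989).

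## A RANDOM SRNS FORGET

### A.1 Auxiliary Lemmas

Let $J(x)=(x^2-1)/2-\ln x$, so that $I=J(1/g)$. Call $\xi_1,\dots,\xi_q$ *queries* if each $\xi_i$ is a measurable function of the earlier answers $W\xi_1,\dots,W\xi_{i-1}$ and of randomness independent of $W$.

**Lemma A.1.** Fix $q$ and $\lambda>g$. The probability that $\|W\xi\|>\lambda\|\xi\|$ for some $\xi$ in the span of $q$ queries is at most $e^{-(J(\lambda/g)-o(1))d}$. The $o(1)$ depends only on $q,\lambda,g$.

*Proof.* Orthonormalize the queries as they arrive. When a query lies in the span already built, take any new orthogonal unit vector instead. This produces orthonormal vectors $f_1,\dots,f_q$, each determined by the earlier images and the outside randomness. Given those images, $W$ is still Gaussian on the orthogonal complement of the earlier vectors. So the $Wf_i$ are independent $\mathcal N(0,\rho^2I_d)$ vectors.

For a fixed unit vector $a\in\mathbb R^q$ and $\lambda'>g$, the Chernoff bound for $\chi^2_d$ gives
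$$\mathbb P\Big[\big\|\textstyle\sum_ia_iWf_i\big\|>\lambda'\Big]\le e^{-J(\lambda'/g)d}.$$
Take a union bound over an $\varepsilon$-net of the unit sphere of $\mathbb R^q$, with $\lambda'=(1-\varepsilon)\lambda$. The size of the net does not depend on $d$, and $\varepsilon$ is arbitrary. ∎

**Lemma A.2.** Fix $j$, $\lambda>g$ and $0<\tau\le1/2$. Let $\Lambda_1,\dots,\Lambda_j$ be matrices of norm at most one, determined by a fixed number of queries and their answers. Then
$$\mathbb P\big[\|W\Lambda_j\cdots W\Lambda_1\|>\lambda^j/\tau\big]\le e^{-(J(\lambda/g)-\tau^2-o(1))d}.$$

*Proof.* Call the product $\Phi$, and let $f$ be a top right singular vector. Let $\xi$ be uniform on the unit sphere and independent of everything else. Then $\|\Phi\xi\|\ge\|\Phi\|\,|\langle\xi,f\rangle|$. The event $|\langle\xi,f\rangle|\ge\tau$ has conditional probability $(1-\tau^2)^{d/2}e^{o(d)}$, which exceeds $e^{-\tau^2d}$ for large $d$. Hence
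$$\mathbb P[\|\Phi\|>\lambda^j/\tau]\le e^{\tau^2d}\,\mathbb P[\|\Phi\xi\|>\lambda^j].$$
Computing $\Phi\xi$ takes $j$ further queries. If $\|\Phi\xi\|>\lambda^j$, one of them is expanded by more than $\lambda$. Apply Lemma A.1. ∎

### A.2 Proof of Theorem 3.1

Condition on $u_1,\dots,u_k$.

**Constants.** Choose $\lambda\in(g,1)$ and $0<\tau\le1/2$ with $J(\lambda/g)-\tau^2>I-\varepsilon/2$. Choose $K_0$ with $\mathbb P[\|W\|>K_0]\le e^{-(I+1)d}$. Set
$$\mu=\frac{1+\lambda}2,\qquad\theta=\frac{\tau(1-\lambda)}{2K_0},\qquad\gamma=\Big(\frac{6\lambda^n}\theta\Big)^2.$$
With $H$ the binary entropy, take $n$ so large that
$$\mu^n\le\tau/4,\qquad\gamma\le1/2,\qquad n\big[H(\gamma)+\gamma\ln(1+1/\theta)\big]<\varepsilon/4 .$$
Finally, let $\Delta=2\lambda^n\sqrt d$ and $\eta=\tau(1-\mu)\lambda^n$.

**The good event.** For words $w$ over $\{1,\dots,k\}$ of length at most $2n$, define
$$a^{\emptyset}=0,\qquad a^{wx}=W\tanh(a^w)+u_x,\qquad\Lambda^w=\mathrm{Diag}(\tanh'(a^w)).$$
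The vectors $\tanh(a^w)$ form a fixed number of queries.

A *variant* of $\Lambda^w$ is obtained by replacing at most $\gamma d$ diagonal entries with multiples of $\theta$ in $[0,1]$. A *chain* is a sequence $w_1,\dots,w_j$ of such words, with $j\le n$, in which each word extends the previous one by a letter. We require:

- (a) $\|W\|\le K_0$.
- (b) $W$ has norm at most $\lambda$ on the span of the vectors $\tanh(a^w)$.
- (c) $\|W\hat\Lambda_j\cdots W\hat\Lambda_1\|\le\lambda^j/\tau$ for every chain and all variants $\hat\Lambda_i$ of $\Lambda^{w_i}$.

There are boundedly many chains, each with at most $e^{\varepsilon d/4}$ choices of replacements. By Lemmas A.1 and A.2, conditions (a)–(c) hold with probability at least $1-e^{-(I-\varepsilon)d}$ for large $d$. Assume them from now on.

By (b), and since tanh is 1-Lipschitz with values in $[-1,1]$,
$$\|a^w-a^{w'}\|\le\Delta\quad\text{whenever $w,w'$ have the same last $n$ letters.}\tag{1}$$

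**Contraction near a chain.** Suppose $a_i$ and $a'_i$ both lie within $3\Delta$ of $a^{w_i}$. Write
$$\tanh a_i-\tanh a_i'=\Lambda_i(a_i-a_i'),$$
where $\Lambda_i$ is the average of $\mathrm{Diag}(\tanh')$ along the segment between them. Since $|\tanh''|\le1$, we have $\|\Lambda_i-\Lambda^{w_i}\|_{\rm Fro}\le3\Delta$. At most $9\Delta^2/\theta^2=\gamma d$ entries therefore differ by more than $\theta$. So some variant satisfies $\|\Lambda_i-\hat\Lambda_i\|\le\theta$.

Expand the product of the $W\Lambda_i$ around the $W\hat\Lambda_i$. By (a) and (c), a term with $l$ error factors has norm at most $\lambda^{j-l}(K_0\theta)^l/\tau^{l+1}$. Summing gives
$$\|W\Lambda_j\cdots W\Lambda_1\|\le(\lambda+K_0\theta/\tau)^j/\tau=\mu^j/\tau.\tag{2}$$

**Every run stays near the chains.** Take an admissible run with pre-activations $a_t$, where $a_0=0$. Choose letters $x_t$ with $\|v_t-u_{x_t}\|\le\eta\sqrt d$. Let $[t]$ be the word formed by the last $\min(t,n)$ letters up to time $t$. We claim that
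$$\|a_t-a^{[t]}\|\le2\Delta\quad\text{for all }t.\tag{3}$$

This is clear at $t=0$. Suppose it holds before $t$, and put $t_0=\max(t-n,0)$ and $w=[t_0]x_{t_0+1}\cdots x_t$. By (1) and the induction hypothesis, each $a_i$ with $t_0\le i<t$ is within $3\Delta$ of the pre-activation of the corresponding prefix of $w$.

We may therefore use (2) to unroll the difference between the two recursions. Either $t_0=0$ and the initial difference vanishes, or $t-t_0=n$. In both cases,
$$\|a_t-a^w\|\le\tfrac14\|a_{t_0}-a^{[t_0]}\|+\frac{\max_i\|v_i-u_{x_i}\|}{\tau(1-\mu)}\le\frac\Delta2+\frac\Delta2.\tag{4}$$
Since $\|a^w-a^{[t]}\|\le\Delta$, claim (3) follows.

**Forgetting.** Consider two runs with the same last $j$ drives, and assign the same letters to these drives. Suppose $j\ge2n$, and let $w$ consist of the last $2n$ common letters. By (1) and (3), during the last $n$ steps both runs stay within $3\Delta$ of the chain of prefixes of $w$. By (2), their distance shrinks by a factor of at least 4 over these steps.

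This argument applies $\lfloor j/n\rfloor-1$ times, going backwards. At that point at least $n$ common letters remain, so the distance is at most $4\Delta\le8\sqrt d$ by (3). The final distance is thus at most $128\sqrt d\,4^{-j/n}$. For $j<2n$ this bound is trivial for hidden states. Take $\kappa=4^{-1/n}$.

If $k=1$ and $u_1=0$, all the $a^w$ vanish. The first inequality in (4) then gives the last assertion, with $K=2/(\tau(1-\mu))$. ∎

### A.3 Proof of Corollary 3.2

Since $L$ is not definite, there are two words with different labels and the same last $d^2$ letters. Let $\mathcal E$ be the event that both are classified correctly, and let $h,h'$ be their final states.

On $\mathcal E$, the bias $c$ lies in an interval of length at most $\|V\|\|h-h'\|$. It is independent of this interval and has density at most $1/\rho$. Apply Theorem 3.1 with $u_x=BUe_x+b$. For every $\varepsilon>0$ and large $d$,
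$$\pi(\mathcal E)\le e^{-(I-\varepsilon)d}+128\sqrt d\,\kappa^{d^2}\,\mathbb E\|V\|/\rho .$$
Hence $\pi(\mathcal E)\le e^{-(I-o(1))d}$, which bounds the price.

Under the uniform distribution on these two words, $\mathbb E_{\mathcal Q}\,\mathrm{err}\le\varepsilon_0$ forces $\mathcal Q(\mathcal E)\ge1-2\varepsilon_0$. The data processing inequality gives $KL(\mathcal Q\|\pi)\ge\mathcal Q(\mathcal E)\ln(1/\pi(\mathcal E))-\ln2$. ∎

## B THE BACKBONE THEOREM

Let $n$ now be the number of tanh units of the template, and put $D=d-n$.

### B.1 Outlying Eigenvalues

**Lemma B.1.** There is $\lambda<1$ such that the following holds for every small $\varepsilon>0$ and all large $d$. Let $M$ be a $D\times D$ matrix with independent $\mathcal N(0,\rho^2)$ entries. With probability at least $e^{-(rI+O(\varepsilon))d}$, there is $S\in\mathbb R^{D\times r}$ with orthonormal columns such that, with $\Pi=I_D-SS^\top$,
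$$S^\top M=AS^\top,\quad\|A-O\|\le\varepsilon,\quad\|MS\|\le4,\quad\|M^j\Pi\|\le2\lambda^j\ \ (j\ge0).\tag{5}$$

*Proof.* Let $A,H,Z$ be independent matrices with $\mathcal N(0,\rho^2)$ entries, of sizes $r\times r$, $(D-r)\times r$ and $(D-r)\times(D-r)$. Put $\lambda'=(1+g)/2$, and choose $j_0$ with $\lambda:=2^{1/j_0}\lambda'<1$.

By Lemma A.2, with probability tending to one, $\|Z^j\|\le2\lambda'^j$ for $j\le j_0$. It follows that $\|Z^j\|\le2\lambda^j$ for all $j$. Also $\|H\|\le2$ with probability tending to one. This settles the case $r=0$.

For fixed $j$, Wick's formula gives $\mathbb E(\mathrm{tr}Z^j)^2=O(1)$. Indeed, each pairing produces a graph with $j$ edges in which every component has a cycle, so it has at most $j$ free indices. For large $j$ we use $|\mathrm{tr}Z^j|\le2d\lambda^j$. If $\lambda<1-\varepsilon$, these two bounds give, with probability tending to one,
$$\sum_{j\ge1}\frac{|\mathrm{tr}Z^j|}{j(1-\varepsilon)^j}\le\varepsilon d .$$
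Expanding the logarithm of the determinant then yields
$$|\det(\zeta-Z)|\ge e^{-O(\varepsilon)d}\quad\text{for all complex }\zeta\text{ with }|\zeta|\ge1-\varepsilon.\tag{6}$$

Call $(A,H,Z)$ *good* if all these bounds hold and some orthogonal conjugate of $A$ is within $\varepsilon$ of $O$. Goodness does not depend on the choice of orthonormal bases. Since $\|O\|_{\rm Fro}^2=r$, it has probability at least $e^{-rd/(2g^2)-o(d)}$.

For a subspace $E$ in the Grassmannian $\mathrm{Gr}(r,D)$, consider the matrix with block form
$$M=\begin{pmatrix}A&0\\H&Z\end{pmatrix}$$
relative to $E\oplus E^\perp$. If the blocks are good, (5) holds for a suitable basis $S$ of $E$. Moreover, $M$ determines $E$, which is its left spectral subspace for the eigenvalues of modulus above $\lambda$. So the parametrization is injective on good blocks.

An infinitesimal rotation of $E$, given by $\Omega\in\mathbb R^{r\times(D-r)}$, changes the upper right block by $\Omega Z-A\Omega$. The Jacobian of the parametrization is therefore $\prod_i|\det(\zeta_i-Z)|$, where the $\zeta_i$ are the eigenvalues of $A$. By the change of variables formula, the probability of (5) is at least
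$$\mathrm{Vol}(\mathrm{Gr}(r,D))\,(2\pi\rho^2)^{-r(D-r)/2}\;\mathbb E\Big[\mathbf 1_{\rm good}\prod_i|\det(\zeta_i-Z)|\Big].$$

The volume is $\prod_{i<r}|\mathbb S^{D-1-i}|/|\mathbb S^{r-1-i}|=(2\pi e/d)^{rd/2}e^{O(\ln d)}$. Using (6), the logarithm of the displayed expression is at least
$$rd\Big(\frac12-\ln g-\frac1{2g^2}\Big)-O(\varepsilon)d=-(rI+O(\varepsilon))d.\qquad∎$$

### B.2 Proof of Theorem 3.3

Split the neurons into $D$ *bulk* neurons and $n$ *special* ones. Write
$$W=\begin{pmatrix}M&W_{12}\\W_{21}&W_{22}\end{pmatrix},$$
and split $U,b,V$ accordingly. Fix a small $\varepsilon$ and an integer $\ell$ with $\lambda^\ell\le\varepsilon$. Given $S$ as in (5), define:

- $\mathcal A$, the set consisting of $b_1$ and the columns of $MS$, $W_{12}$ and $BU_1$;
- $\mathcal V$, the set consisting of the columns of $S$ and the vectors $M^j\Pi\xi$, for $\xi\in\mathcal A$ and $0\le j<\ell$;
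- $\Xi$, the matrix obtained by stacking $W_{21}-YOS^\top$ and $V_1^\top$.

We impose three conditions.

**(G1)** The matrix $\Xi$ and all vectors of $\mathcal A$ have norm at most $6+2B+\|X\|$.

**(G2)** For all letters $x$ and all $\xi\in\mathcal V$, each of the following has norm at most $\varepsilon/\ell$:
$$S^\top W_{12}-X,\qquad S^\top(BU_1e_x+b_1),\qquad\Xi\xi,\qquad W_{22}-F-YX,$$
$$BU_2e_x+b_2-Ge_x-\beta,\qquad V_2-\varphi,\qquad c.$$

**(G3)** $\|\xi\|_\infty\le\varepsilon/\ell$ for all $\xi\in\mathcal V$.

**Step 1: probability.** We use the following Gaussian shift bound:
$$\mathcal N(P_*,\rho^2)(\mathcal E)\ge\tfrac34\quad\Longrightarrow\quad\mathcal N(0,\rho^2)(\mathcal E)\ge\tfrac14e^{-\|P_*\|^2/(2\rho^2)}.\tag{7}$$
It holds because the density ratio is at least this exponential on a half-space of shifted measure $1/2$.

Condition on a matrix $M$ satisfying (5). Shift the means of $W_{12},W_{21},W_{22},U_2,b_2,V_2$ to
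$$SX,\quad YOS^\top,\quad F+YX,\quad G/B,\quad\beta,\quad\varphi,$$
respectively. The squared norm of the shift is $\varpi+\|G\|_{\rm Fro}^2/B^2$.

Under the shifted law, (G1) holds with probability tending to one, and $\Xi$ is centered and independent of $\mathcal V$. Condition (G2) then involves polynomially many centered Gaussian variables of variance $O(1/d)$, so it also holds with probability tending to one. Lemma B.1 and (7) show that (5), (G1) and (G2) hold for some $S$ with prior probability at least
$$\exp\Big(-\Big[rI+\frac{\varpi+\|G\|_{\rm Fro}^2/B^2}{2g^2}+O(\varepsilon)\Big]d\Big).$$

Both the prior and this event are invariant under orthogonal changes of the bulk coordinates. Such a change rotates every vector of $\mathcal V$. These are polynomially many vectors of bounded norm, so a uniformly random rotation gives (G3) with probability tending to one. Adding (G3) therefore costs at most a factor of two.

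**Step 2: the network recognizes $L$.** Let $f_t$ and $s_t$ be the bulk and special states, and let $a_t$ be the bulk pre-activation. Put
$$z_t=S^\top f_t,\qquad\nu_t=f_t-a_t,\qquad i_t=MSz_{t-1}+W_{12}s_{t-1}+BU_1e_{x_t}+b_1 .$$
Then $a_t=M\Pi f_{t-1}+i_t$, and $\Pi M\Pi=M\Pi$. Unrolling gives
$$a_t=SS^\top i_t+\sum_{j=0}^{t-1}M^j\Pi\,i_{t-j}+\sum_{j=1}^{t-1}M^j\Pi\,\nu_{t-j}.\tag{8}$$

Below, implied constants are independent of $\varepsilon$, $d$, $t$ and the word. We prove by induction that $\|\nu_t\|\le\varepsilon$ and that $(z_t,s_t)$ is a run of the template with disturbances at most $\delta_0$.

Assume this before time $t$. The earlier $z$'s then have norm at most $R_0$. So each $i_{t-j}$ is a combination of boundedly many vectors of $\mathcal A$, with bounded coefficients.

In (8), the terms with $j\ge\ell$ and the terms containing $\nu$ have total norm $O(\varepsilon)$. The remaining terms combine $O(\ell)$ vectors of $\mathcal V$ with bounded coefficients. By (5) and (G1)–(G3),
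$$\|a_t\|=O(1),\qquad\|a_t\|_\infty=O(\varepsilon),\qquad\|\Xi a_t\|=O(\varepsilon).$$
Since $|\tanh a-a|\le|a|^3$, we get $\|\nu_t\|\le\|a_t\|_\infty^2\|a_t\|=O(\varepsilon^2)$. This is at most $\varepsilon$ when $\varepsilon$ is small. In particular $\|\Xi f_t\|=O(\varepsilon)$.

Now (5) and (G2) give
$$z_t=Oz_{t-1}+Xs_{t-1}+O(\varepsilon).$$
The special pre-activation equals
$$YOz_{t-1}+(F+YX)s_{t-1}+Ge_{x_t}+\beta+O(\varepsilon)=Yz_t+Fs_{t-1}+Ge_{x_t}+\beta+O(\varepsilon).$$
For small $\varepsilon$ both disturbances are at most $\delta_0$, which closes the induction.

Finally, $y_t=\langle\varphi,s_t\rangle+O(\varepsilon)$ has the correct sign. Letting $\varepsilon\to0$ in Step 1 proves the theorem. ∎

## C CONSTRUCTIONS

Since the coordinates of $e_x$ sum to one, any bias can be placed in $G$.

### C.1 Definite Languages

Suppose that the last $N$ letters determine membership, where shorter words are padded with blanks. Use a *delay line*. Its first stage is $\tanh(\eta e_{x_t})$, and each later stage applies $\tanh(\eta\,\cdot)$ to the previous stage at the previous time.

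The vector $\xi$ formed by $e_{x_t}$ and $N-1$ stages at time $t-1$ determines membership. It takes finitely many values, and their number does not depend on $\eta$.

The functions $\xi\mapsto\tanh\langle w,\xi\rangle$ span all functions on this finite set. By analyticity in $w$, so do those with $\|w\|\le\eta$. A number of such units that does not depend on $\eta$ therefore reproduces the labels $\pm1$ exactly. Rescale the readout so that $\|\varphi\|\le\eta$.

This template has rank zero. It is acyclic, hence robust, and it has $\varpi+\|G\|_{\rm Fro}^2=O(\eta^2)$. Theorem 3.3 with $\eta\to0$ proves item 1 of Theorem 3.4. ∎

### C.2 The Latch

Let $0<\eta,\mu\le1/4$ and
$$\psi(\zeta)=\tanh2\zeta-(2-\mu)\tanh\zeta=\tanh\zeta\,\Big(\frac2{1+\tanh^2\zeta}-2+\mu\Big).$$
This odd function is positive on $(0,\zeta_*)$ and negative on $(\zeta_*,\infty)$, where $\tanh^2\zeta_*=\mu/(2-\mu)$. It tends to $\mu-1$ at infinity. Choose $\mu$ so small that $2\zeta_*<\eta^2\tanh\eta$.

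Take one linear unit, with $O=1$, and put $\zeta_t=\eta z_t-\zeta_*$. Use three tanh units,
$$s_t=\big(\tanh2\zeta_t,\ \tanh\zeta_t,\ \tanh(\eta\mathbf 1_{x_t=\#})\big),$$
with $X=\eta\,(1,\mu-2,1)$ and $\varphi=\eta\,(0,1,1)$. Without disturbances, $\zeta_1=-\zeta_*$ and
$$\zeta_{t+1}=\zeta_t+\eta^2\big(\psi(\zeta_t)+\mathbf 1_{x_t=\#}\tanh\eta\big).$$
Both update maps are increasing, because $|\psi'|\le2$.

Choose $\bar\zeta\ge1$ with $\psi(\bar\zeta)+\tanh\eta<0$, and set
$$\mathcal I_-=[-3\zeta_*/2,-\zeta_*/2],\qquad\mathcal I_+=[\zeta_*/2,\bar\zeta].$$
Checking the endpoints shows the following.

- Every letter other than $\#$ maps $\mathcal I_-$ into its interior.
- The letter $\#$ maps $\mathcal I_-$ into the interior of $\mathcal I_+$.
- Every letter maps $\mathcal I_+$ into its interior.

The output is negative when $\zeta_t\in\mathcal I_-$ and $x_t\ne\#$, and positive otherwise. All inclusions and inequalities are strict, so the template is robust.

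Only one column of $G$ is nonzero, and $\varpi+\|G\|_{\rm Fro}^2=O(\eta^2)$. Theorem 3.3 gives $\limsup\mathcal K_d(L_\#)/d\le I$. Corollary 3.2, applied to words on two letters, gives the reverse inequality. This proves item 2. ∎

### C.3 Regular Languages

**Lemma C.1.** Every regular language is robustly recognized by templates of rank 4 and arbitrarily small weight.

Item 3 of Theorem 3.4 follows. Choose the template so that $\varpi/(2g^2)\le\varepsilon/3$, then choose $B_0$ so that $\|G\|_{\rm Fro}^2/(2g^2B_0^2)\le\varepsilon/3$, and apply Theorem 3.3. For any other fixed $B$, the same theorem gives $O(d)$.

*Proof.* Take an automaton with states $Q=\{0,\dots,n_Q-1\}$ and initial state 0. The linear units are two registers $p\in\mathbb R^2$ and a clock $\omega\in\mathbb R^2$. All biases are placed in $G$. We choose the components in order.

*Modes.* Let $\lfloor\cdot\rceil$ denote rounding, and work in the box $[-1,n_Q]^2$. There is one mode for each map $\sigma:Q\to Q$, and one copy mode. Their targets are
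$$T_\sigma(p)=\big(\lfloor p[1]\rceil,\ \sigma(\lfloor p[1]\rceil)\big),\qquad T_{\rm copy}(p)=\big(\lfloor p[2]\rceil,\ \lfloor p[2]\rceil\big).$$
Each target is defined, and continuous, where the rounded coordinate is within $1/4$ of $Q$.

For each mode, fix a layer of tanh units whose linear output approximates $T(p)-p$ within $1/20$ there. Add a unit with zero pre-activation, and choose its output weight so that the output weights of the layer sum to zero.

Adding a large constant $\Gamma$ to all pre-activations of a layer now switches it off. Choose $\Gamma$ so that all switched-off layers together contribute at most $1/20$ on the box. These choices depend only on the automaton.

*Registers.* Add $\eta_1$ times the sum of the mode outputs to $p$. When one mode is on,
$$p_{t+1}=(1-\eta_1)p_t+\eta_1\big(T(p_t)+\chi_t\big),\qquad\|\chi_t\|_\infty\le1/8,\tag{9}$$
provided that the switching signals are accurate enough and the disturbances small enough. Choose $N\ge2$ with $n_Q(1-\eta_1)^N\le1/8$.

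*Clock.* Let $R$ be the rotation by $\pi/N$, so that $O=\mathrm{Diag}(I_2,R)$. The orbit of $\omega\mapsto R\omega+(1,0)$ that starts at $\omega_1=0$ has exactly $2N$ points. A constant unit supplies the vector $(1,0)$.

Surround these points with disjoint closed discs of a common radius $r_0$. On the disc around $\bar\omega$, approximate $-R(\omega-\bar\omega)$ within $r_0/2$, using a single tanh layer for all discs. Add $\eta_2$ times its output to the clock.

A point of one disc is then sent within $(1-\eta_2/2)r_0$ of the next center. Under small disturbances, the disc containing $\omega_t$ thus identifies $t$ modulo $2N$.

*Switching.* Add a delay line, as in Section C.1, that gives access to the last $3N$ letters. Divide time into blocks of length $2N$. During the first half of a block, select the mode $\sigma$ given by the action of the previous block's letters, using the identity for the first block. During the second half, select the copy mode.

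The mode at time $t\ge2$ is determined by the clock disc and the letters available at time $t-1$. A tanh layer evaluated at time $t-1$ can therefore supply the switching signals to any accuracy. This layer is zero at time 0, so we offset its signals by constants to make zero select the identity mode.

*Correctness.* Let $q_i$ be the automaton state after $i$ blocks, with $q_{-1}=q_0=0$. Suppose both registers are within $1/4$ of $q_{i-2}$ at the start of block $i$. This holds for $i=1$.

By (9), $p$ remains in the box. During the first half, $p[1]$ stays within $1/4$ of $q_{i-2}$, and $p[2]$ ends within $1/4$ of $q_{i-1}$. During the second half, $p[2]$ stays there and $p[1]$ joins it. The invariant thus holds for every block.

At each time, the clock disc, the held register and the last $3N$ letters determine the current automaton state. A final tanh layer computes the label with a margin.

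*Reducing the weight.* Replace each tanh unit $i$ by $n_i$ copies with the same inputs, and divide its outgoing weights by $n_i$. Multiply each linear unit $i$ by $\sqrt{n_i}$, using one factor for $p$ and one for $\omega$, and adjust the adjacent weights accordingly.

These operations preserve robust recognition, possibly with a smaller $\delta_0$. Indeed, the average of several disturbed copies equals a single disturbed copy, by the intermediate value theorem. A connection of weight $w$ from $j$ to $i$ now contributes $w^2n_i/n_j$ to the squared Frobenius norm.

Order the components as follows: the successive delay stages, the constant unit, the clock with its stabilizing layer, the switching layer, the registers with the mode layers, and the final layer. All connections between components go forward.

Within the register component, take the ratio of linear to tanh multiplicities equal to $1/\eta_1$. Its internal connections then contribute $O(\eta_1)$, with a constant depending only on the automaton. In the same way, the clock contributes $O(\eta_2)$, with a constant depending on $N$.

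Choose $\eta_1$ small, then $N$, then $\eta_2$ small. Finally, let the multiplicities decrease fast enough from each component to the next. This makes $X$, $Y$ and $F$ arbitrarily small in Frobenius norm. We have $\beta=0$, and $\varphi$ can be rescaled freely. ∎

### C.4 Proof of Proposition 3.5

The lower bound is Corollary 3.2. For the upper bound we use a redundant, saturated version of the construction of Minsky (1967).

Split the neurons into nearly equal groups, one for each transition $(q,x)$ and one extra group $*$. Let $\bar h$ denote the vector of group averages. Ideally, for $t\ge1$, we have $\bar h_*=1$, and $\bar h_{q,x}$ is $1$ for the transition just taken and $-1$ for the others. At $t=0$ all averages vanish. On these ideal values, the affine function
$$\iota_q(\bar h)=(1-\bar h_*)\mathbf 1_{q=0}+\sum_{(q',x)\text{ leading to }q}\frac{\bar h_*+\bar h_{q',x}}2$$
is the indicator that the current state is $q$.

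Define parameters $P_*$ by giving group $(q,x)$ the pre-activation $\Gamma(\iota_q+\mathbf 1_{x_t=x}-3/2)$ and group $*$ the pre-activation $\Gamma$. Place all constants in $U$. Use the output
$$\Gamma\sqrt d\,\Big(\sum_{(q,x)\text{ leading to an accepting state}}\frac{\bar h_*+\bar h_{q,x}}2-\frac{\bar h_*}2\Big).$$
The entries of $W$ are $O(1/d)$ and those of $U,V$ are $O(1/\sqrt d)$. Hence $\|P_*\|=O(1)$.

Under $\mathcal N(P_*,\rho^2)$, with probability tending to one, the noise changes every pre-activation vector and every output by at most $C\sqrt d$ in norm. Here $C$ does not depend on $\Gamma$.

Fix a small constant $\delta_1$, depending on the automaton. If all averages are within $\delta_1$ of their ideal values, the noiseless pre-activations have the right signs and magnitude at least $\Gamma/4$. At most $(8C/\Gamma)^2d$ neurons receive noise above $\Gamma/8$. For large $\Gamma$, the next averages are therefore within $\delta_1$ of ideal, and the output has the right sign. By induction the network recognizes $L$, and (7) gives $\mathcal K_d(L)=O(d)$. ∎

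## D THE THRESHOLD

Write $u_x=BUe_x$. Let $h^+$ and $h^-$ be the states after $\#0^{T-2}$ and $0^{T-1}$. Let $y_j^\pm$ be the outputs after the further letter $j$. Then
$$y_j^-=\Upsilon_j+c,\qquad\Upsilon_j=\langle V,\tanh(a+u_j)\rangle,\qquad a=Wh^-+b .$$

Fix $0<\varepsilon<I$. Call $P'=(W,V,b,u_\#,u_0)$ *plain* if three conditions hold:

- $W$ satisfies the conclusions of Theorem 3.1 with the single center $0$;
- all five components of $P'$ have norm at most a large constant $K_0$;
- $\|V\|_\infty\ge1/d$.

The last condition fails with probability $O(d^{-1/2})^d$. So for large $d$, the probability that $P'$ is not plain is at most $2e^{-(I-\varepsilon)d}$.

For plain $P'$, Theorem 3.1 gives $\|a\|=O(1)$. Since $T/\ln d\to\infty$, it also gives
$$|y_j^+-y_j^-|\le128K_0^2\sqrt d\,\kappa^{T-2}\le d^{-3}.\tag{10}$$

Given a plain $P'$, the variables $\Upsilon_j$ are independent and identically distributed. Moreover,
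$$\mathbb P[\Upsilon_j\in\mathcal I\mid P']\le q_d\quad\text{for every interval $\mathcal I$ of length }4d^{-3},\tag{11}$$
where $q_d\to0$. To see this, choose $i$ with $|V[i]|\ge1/d$ and condition on the other coordinates of $u_j$. On the range $|u_j[i]|\le1$, which has probability $1-o(1)$, the variable $\Upsilon_j$ is monotone in $u_j[i]$, with slope of magnitude $\Omega(1/d)$. The density of $u_j[i]$ is $O(\sqrt d)$. Hence $q_d=O(d^{-3/2})+o(1)$.

**Lemma D.1.** For every $\varepsilon_1>0$,
$$\pi\{|\mathrm{err}-\tfrac12|>\varepsilon_1\}\le e^{-(I-o(1))d}.$$

*Proof.* Condition on a plain $P'$ and on $c$. If the two words ending in $j$ receive the same prediction, exactly one of them is misclassified. By (10), $|\mathrm{err}-\frac12|$ is therefore at most the fraction of indices $j$ with $|\Upsilon_j+c|\le d^{-3}$.

By (11) and independence, this fraction exceeds $\varepsilon_1$ with probability at most $2^{d^3}q_d^{\varepsilon_1d^3}$. For large $d$ this is below $e^{-d^2}$. Add the probability that $P'$ is not plain, and let $\varepsilon\to0$. ∎

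Let $\mathcal Z$ be the prior mass of the networks consistent with the sample.

**Lemma D.2.** If the last letters of the sample words are distinct, then $\mathcal Z\ge2^{-m}e^{-o(d)}$.

*Proof.* Let $\mathfrak m$ be a median of $\Upsilon_j$ given $P'$, so that $\mathfrak m^2\le2\,\mathbb E[\Upsilon_j^2\mid P']$. The vector $V$ is independent of $(a,u_j)$. Hence, for any constant $C$,
$$\mathbb E\big[\Upsilon_j^2\,\mathbf 1_{\|a\|\le C}\big]\le\rho^2\,\mathbb E\big[\|a+u_j\|^2\,\mathbf 1_{\|a\|\le C}\big]=O(1/d).$$
With probability tending to one, $P'$ is therefore plain and $|\mathfrak m|\le d^{-1/4}$. Given such a $P'$, the event $|c+\mathfrak m|\le d^{-3}$ has probability at least $e^{-O(\sqrt d)}$.

On this event, both $y_j^+$ and $y_j^-$ are within $2d^{-3}$ of $\Upsilon_j-\mathfrak m$, by (10). By (11), each sample word is classified correctly with probability at least $1/2-q_d$. These events are independent, because the last letters are distinct. Thus
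$$\mathcal Z\ge e^{-O(\sqrt d)}(1/2-q_d)^m=2^{-m}e^{-o(d)}.\qquad∎$$

**Proof of Theorem 3.6.** Suppose first that $\alpha\ln2<I$. The last letters are distinct with probability at least $1-m^2/d^3$, which tends to one. On this event, Lemmas D.1 and D.2 bound the posterior mass of $\{|\mathrm{err}-\frac12|>\varepsilon_1\}$ by
$$e^{-(I-\alpha\ln2-o(1))d}\longrightarrow0 .$$

Suppose next that $\alpha\ln2>I$. Choose $\varepsilon_1>0$ with $-\alpha\ln(1/2+\varepsilon_1)>I$, and fix any $\varepsilon_2\in(0,1)$. By Lemma D.1, the expected prior mass of the consistent networks with error above $\varepsilon_2$ is
$$\int_{\mathrm{err}>\varepsilon_2}(1-\mathrm{err})^m\,d\pi\le\big(\tfrac12+\varepsilon_1\big)^m+e^{-(I-o(1))d}(1-\varepsilon_2)^m .$$
Item 2 of Theorem 3.4 gives $\mathcal Z\ge e^{-(I+o(1))d}$ for every sample. After division by this lower bound, both terms on the right tend to zero exponentially. Hence $\mathbb P[\mathrm{err}(\widehat P)>\varepsilon_2]\to0$. ∎
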